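\documentclass[reqno]{amsart}
\usepackage{natbib}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\Op}{O_{\prec}}

\begin{document}

\title[Sample Median with Sequentially Chosen Sample Size]{Second Order Expansions for Sample Median and Quantiles with Sequentially Chosen Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{62L12, 62E20, 62G30, 60J65.}
\keywords{Sample median; data dependent sample size; fixed-width confidence interval; second order expansions; iterated Brownian motion; bandwidth.}

\begin{abstract}
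To estimate a median or another quantile with prescribed accuracy, one samples until a confidence interval is short enough. The sample size then depends on the observations. We derive second order expansions for its expectation and for the error of the stopped estimator. Let $n$ be the sample size needed when the density is known. Geertsema's classical procedure stops too early by a multiple of $n^{2/3}$ observations on average, and it undercovers by a multiple of $n^{-1/3}$. For the mean the corresponding orders are $1$ and $n^{-1}$. The constants are explicit and do not depend on the population. They come from the supremum of iterated Brownian motion with linear drift, whose law we find exactly. We also determine how many additional observations restore the confidence level, and show that for the sequentially Studentized median of a symmetric density the Hall--Sheather bandwidth $n^{2/3}$ has to be replaced by $n^{7/10}$.
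\end{abstract}

\maketitle

\section{Introduction}
A sample size is often random because the statistician makes it so. If an estimate of given accuracy is required and the spread of the population is unknown, no fixed number of observations will do. One samples until the estimated error is small, as is customary in stochastic simulation. The sample size is then a function of the same data from which the estimate is computed.

The asymptotic expansions for statistics with random sample sizes in \citet{BGK13} assume that the size is independent of the observations. Under this assumption \citet{CUB} carried the expansion of \citet{Bu97} for the sample median over to negative binomial and Pareto type sample sizes. Their paper is our starting point. We ask for the second order behaviour of the median when the data decide the sample size.

For the mean the answer is classical. Let $n$ be the size that would be used if the variance were known. For normal observations, rules of the type of \citet{CR65} have expected size $n+O(1)$ and coverage error $O(n^{-1})$, see \citet{Wo77}. A fixed number of additional observations restores the confidence level, see \citet{Si68}. Later work is described in \citet{GMS97} and \citet{WK25}, and second order efficiency of two-stage rules is studied in \citet{CS19}.

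For the median $\theta$, \citet{Ge70} proposed to follow the distribution-free interval of the sign test and to stop at the first time $\tau$ at which its length is at most $2d$. Write $I_\tau$ for the final interval, $1-\alpha$ for the nominal level, $z=\Phi^{-1}(1-\alpha/2)$, $p_0$ for the density at $\theta$, and $n=(z/(2p_0d))^2$. Here $\Phi$ is the standard normal distribution function, with density $\varphi$. Geertsema proved that $\EE\tau/n\to1$ and $\PP(\theta\in I_\tau)\to1-\alpha$ as $d\to0$. First order results for other rank statistics are due to \citet{SG71}. To our knowledge the second order terms have not been determined. The nonlinear renewal theory of \citet{LS77} requires a random walk with a slowly changing perturbation, and the distance between two order statistics is not of this form.

We prove, as a special case, that
\begin{align}
\EE\tau&=n-\HH\,(4/z^2)^{2/3}\,n^{2/3}+O(n^{7/12}\ln^Cn),\label{i1}\\
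\PP(\theta\in I_\tau)&=1-\alpha-\HH\,(4/z^2)^{2/3}z\varphi(z)\,n^{-1/3}+O(n^{-5/12}\ln^Cn).\label{i2}
\end{align}
The constant is
\begin{equation}\label{H}
\HH=2\sum\nolimits_{j=0}^\infty\frac{(-1)^j}{\lambda_j+\lambda_{j+1}}\approx0.7688,
\end{equation}
where the increasing sequence $\lambda_j$ is defined by
\begin{equation}\label{lam}
\lambda_0=0,\qquad(\lambda_{j+1}-\lambda_j)^2(\lambda_{j+1}+\lambda_j)=8 .
\end{equation}
Thus $\lambda_1=2$, $\lambda_2=1+\sqrt5$, $\lambda_3=4.2685\ldots$, and $\lambda_j\to\infty$.

The exponents have a simple origin. A further $t$ observations move both ends of the interval together by about $t^{1/2}$ ranks. This changes its length by about $t^{1/4}/n$, while the systematic decrease is of order $tn^{-3/2}$. The two effects balance at $t=n^{2/3}$. During this time the interval wanders over an almost fixed set of spacings, and the rule stops where they happen to be short.

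We now describe the general setting. Let $X_1,X_2,\ldots$ be independent with distribution function $F$ and density $p$. Fix $q\in(0,1)$, let $F(\theta)=q$ and put $\sigma=\sqrt{q(1-q)}$. The order statistics of the first $m$ observations are $X_{m:1}<\dots<X_{m:m}$.\\[0.5ex]
{\bf Assumption A:} {\it The density $p$ is bounded, it has three continuous derivatives near $\theta$, and $p(\theta)>0$.}\\[0.5ex]
Put $p_0=p(\theta)$, $p_1=p'(\theta)$ and $p_2=p''(\theta)$.\\[0.5ex]
{\bf Assumption B:} {\it For $m\ge m_0$ we are given numbers $k_m>0$ and integers $1\le a_m<b_m\le m$ and $e_m\ge0$ such that $b_m-a_m\ge2$ and
\begin{gather*}
k_m=cm^\beta+O(1),\qquad e_m=\gamma\,(m/k_m)^{4/3}+O(1),\\
a_m=qm-k_m/2+O(1),\qquad b_m=qm+k_m/2+O(1),
\end{gather*}
where $c>0$, $\gamma\ge0$ and $2/5<\beta\le4/5$.}\\[0.5ex]
The estimator $M_m$ of $\theta$ is the median of $X_{m:a_m},\dots,X_{m:b_m}$, with the usual averaging if their number is even. If $a_m+b_m=m+1$, it is the ordinary sample median. We estimate $1/p_0$ as in \citet{BG68} by
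$$S_m=mD_m/k_m,\qquad D_m=X_{m:b_m}-X_{m:a_m},$$
and define
\begin{equation}\label{tau}
\tau=\min\{m\ge m_0:\ z\sigma S_m\le d\sqrt m\},\qquad N=\tau+e_\tau .
\end{equation}
The reported interval is $[M_N-d,M_N+d]$. The usual rules have $e_m=0$, and positive $e_m$ will serve to correct them. The choice $k_m=2z\sigma\sqrt m$ gives Geertsema's rule $D_m\le2d$. The exponents $\beta=2/3$ and $\beta=4/5$ are those of \citet{HS88} and \citet{Bo75}. Our parameters are
\begin{equation}\label{par}
n=\Big(\frac{z\sigma}{p_0d}\Big)^2,\qquad k=cn^\beta,\qquad\Delta=(n/k)^{4/3},\qquad r_n=(n/k)^{7/6}+k^{1/2}.
\end{equation}
Assumptions A and B suffice for the expansion of $\EE N$. For the law of $M_N$ we need one more condition.\\[0.5ex]
{\bf Assumption C:} {\it One of the following holds:\\
{\rm(C1)} $q=1/2$, $a_m+b_m=m+1$, and $p$ is symmetric about $\theta$;\\
{\rm(C2)} $\beta\le1/2$.}\\[0.5ex]
So Geertsema's rule is covered for every quantile, without symmetry. Densities with a corner at $\theta$, which \citet{CUB} allow, are not covered.

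In Section 2 we approximate the law of $|M_m-\theta|$ conditionally on the information that the stopping rule uses. Section 3 turns this into a transfer proposition which needs no independence. Section 4 gives the law of the supremum of iterated Brownian motion with drift. The main results, Theorems \ref{tN} and \ref{tM}, are the expansions for $N$ and $M_N$ in Sections 5 and 6. Section 7 contains the Cornish--Fisher expansion, the correction of the rule and the choice of bandwidth.

\section{Conditional Approximations for Sample Median and Quantiles}
Throughout, $d\to0$, so that $n\to\infty$. Constants $C$ may depend on $F,q,\alpha$ and the sequences in Assumption B, but not on $n$ or on running indices. An event is called {\it negligible} if its probability is $O(n^{-K})$ for every $K$, uniformly in these indices. We write $\xi\prec u$, or $\xi=\Op(u)$, if $\{|\xi|>u\ln^Cn\}$ is negligible for some $C$.

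The indices take polynomially many values. Hence such bounds hold for all of them simultaneously, and random indices may be inserted. By Markov's inequality, any conditional probability of a negligible event is at most $1/n$ outside a negligible event. In the proofs we take $\theta=0$.

The function $Q=F^{-1}$ has four bounded derivatives near $q$. The variables $U_{m:i}=F(X_{m:i})$ are independent of the ranks of $X_1,\dots,X_m$. For fixed $m$ they can be written as $U_{m:i}=\Gamma_i/\Gamma_{m+1}$, where $\Gamma_i$ are the partial sums of independent standard exponential variables. Put $G_i=\Gamma_i-i$ and $U_{m:0}=0$. For $n/2\le m\le2n$, Bernstein's inequality gives
\begin{equation}\label{sp}
G_j-G_i\prec|j-i|^{1/2},\qquad U_{m:j}-U_{m:i}-\frac{j-i}m\prec\frac{|j-i|^{1/2}}n .
\end{equation}

Let $L$ be an integer with $1\le L\le k/8$, and let
$$\JJ_m=\{i:\ |i-a_m|\le L\ \text{ or }\ |i-b_m|\le L\}.$$
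Denote by $\GG_m$ the $\sigma$-field generated by the ranks of $X_1,\dots,X_m$ and the differences $X_{m:i}-X_{m:j}$, $i,j\in\JJ_m$. Put $\Psi(x)=2\Phi(x)-1$ and
$$Z_m=\frac{p_0\sqrt m}{\sigma}\,|M_m-\theta|,\qquad
\varepsilon_n=\begin{cases}(L+k^{1/2})/n&\text{under (C1)},\\ n^{-1/2}&\text{under (C2)}.\end{cases}$$

\begin{proposition}\label{pc}
Let Assumptions A, B and C hold. Uniformly in $n/2\le m\le2n$,
\begin{equation}\label{cond}
\sup\nolimits_{x\ge0}\big|\PP(Z_m\le x\mid\GG_m)-\Psi(x)\big|\prec\varepsilon_n .
\end{equation}
Under {\rm(C2)} this remains true if $M_m$ is replaced by $(X_{m:a_m}+X_{m:b_m})/2$.
\end{proposition}

\noindent{\bf Remark:} Conditioning on differences in a location problem goes back to \citet{Fi34}. The conditional law of $M_m$ has a perturbation of size up to $\varepsilon_n^{1/2}$. This perturbation is odd and disappears for $|M_m-\theta|$.\\[0.5ex]

\noindent{\it Proof of Proposition \ref{pc}:}
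Let $i_1=a_m-L$, $i_2=a_m+L$, $i_3=b_m-L$, $i_4=b_m+L$ and $l=i_3-i_2-1\asymp k$. Define
$$\xi=(X_{m:i_2}+X_{m:i_3})/2,\qquad y_i=X_{m:i}-\xi\quad(i\in\JJ_m),\qquad h=y_{i_3}=-y_{i_2}.$$
The ranks are independent of the order statistics, so it suffices to condition on the $y_i$. Let $\bar y_i$ and $\bar h$ be the numbers obtained on replacing each $X_{m:i}$ by $Q(i/m)$. Then $\bar h\asymp k/n$ and $|\bar y_i|\le Ck/n$. Expanding $Q(U_{m:i})$ about $i/m$ and using \eqref{sp} and Assumption C, we get
\begin{equation}\label{typ}
\xi\prec n^{-1/2},\qquad M_m\prec n^{-1/2},\qquad y_i-\bar y_i\prec k^{1/2}/n .
\end{equation}

{\it Step 1: the conditional density of $\xi$.} Put $w(x)=F(x+h)-F(x-h)$. By the formula for the joint density of order statistics, the conditional density $f$ of $\xi$ is proportional to $e^\ell$, where $\ell=\ell_1+\ell_2+\ell_3$ and
\begin{gather*}
\ell_1(x)=(i_1-1)\ln F(x+y_{i_1})+(m-i_4)\ln\big(1-F(x+y_{i_4})\big),\\
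\ell_2(x)=l\ln w(x),\qquad\ell_3(x)=\sum\nolimits_{i\in\JJ_m}\ln p(x+y_i).
\end{gather*}
Near zero, $w\asymp h$ and the first three derivatives of $w$ are $O(h)$. So the first three derivatives of $\ell_2$ are $O(k)$. Those of $\ell_3$ are $O(L)$, and the first four derivatives of $\ell_1$ are $O(n)$.

Let $-v$ be the non-random value of $\ell_1''(0)+\ell_2''(0)$ at $y_i=\bar y_i$. The derivatives of this sum with respect to $y_{i_1}$, $y_{i_4}$ and $h$ are $O(n+k/h)=O(n)$. Therefore
\begin{equation}\label{l2}
\ell''(0)=-v+\Op(L+k^{1/2}),\qquad v=mp_0^2/\sigma^2+O(k).
\end{equation}
We next show that
\begin{equation}\label{l1}
\ell'(0)\prec(n\varepsilon_n)^{1/2}.
\end{equation}

Under (C1) we have $Q'=1/p_0+\Op(k^2/n^2+1/n)$ on $[U_{m:i_1},U_{m:i_4}]$, and $k^2/n^2\le Ck^{-1/2}\le CL^{-1/2}$. For $i_1\le i\le i_2$, by \eqref{sp}, both $X_{m:i_2}-X_{m:i}$ and $X_{m:m+1-i}-X_{m:i_3}$ equal $(i_2-i)/(mp_0)+\Op(L^{1/2}/n)$. Hence $y_i+y_{m+1-i}\prec L^{1/2}/n$. By symmetry $\ell_2'(0)=0$ and
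\begin{align*}
\ell_1'(0)&=(i_1-1)\big((p/F)(y_{i_1})-(p/F)(-y_{i_4})\big),\\
\ell_3'(0)&=\sum\nolimits_{i=i_1}^{i_2}\big((p'/p)(y_i)-(p'/p)(-y_{m+1-i})\big).
\end{align*}
Thus $\ell'(0)\prec L^{1/2}$.

Under (C2) we have $k\le Cn^{1/2}$, and \eqref{typ} gives
\begin{equation}\label{yi}
y_i=\frac{i-qm}{mp_0}+\Op(n^{-3/4}),\qquad F(y_i)=\frac im+\Op(n^{-3/4}).
\end{equation}
It follows that
$$\ell_1'(0)=m\big(p(y_{i_1})-p(y_{i_4})\big)+\Op(n^{1/4})=-(i_4-i_1)\,p_1/p_0+\Op(n^{1/4}),$$
while $\ell_2'(0)+\ell_3'(0)=(i_4-i_1+1)\big(p_1/p_0+\Op(n^{-1/2})\big)$. This proves \eqref{l1}.

Let $\varphi_v$ be the centred normal density with variance $1/v$, and let $\omega(x)=\ell'(0)x+\ell_1'''(0)x^3/6$. For $|x|\le n^{-1/2}\ln^Cn$, Taylor's formula with \eqref{l2} and \eqref{l1} gives
$$\ell(x)-\ell(0)=-vx^2/2+\omega(x)+\Op(\varepsilon_n),\qquad\omega(x)\prec\varepsilon_n^{1/2}.$$
If $C$ is large, the mass of $f$ outside this interval is $\Op(1/n)$ by \eqref{typ}. We exponentiate and normalize. Since $\omega$ is odd, we obtain
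\begin{equation}\label{L1}
\int\big|f(x)-\varphi_v(x)(1+\omega(x))\big|\,dx\prec\varepsilon_n .
\end{equation}

{\it Step 2: from $\xi$ to $M_m$.} The statistic $M_m$ is the median of the $l$ observations in $(\xi-h,\xi+h)$. Given $\xi$ and the $y_i$, their images under $F$ form an ordered uniform sample. Hence
$$F(M_m)=\tfrac12\big(F(\xi+h)+F(\xi-h)\big)+w(\xi)\zeta+\Op(n^{-2}).$$
Here $\zeta+1/2$ is the median of $l$ standard uniform variables, and the remainder, a squared spacing, occurs only for even $l$. The variable $\zeta$ is symmetric and independent of $(\xi,\GG_m)$, with $\zeta\prec k^{-1/2}$ and $\EE\zeta^2\le C/k$.

Under (C1) the left side is $q+p_0M_m+O(|M_m|^3)$, and the first term on the right is $q+p(h)\xi+O(|\xi|^3)$. Under (C2) the same holds with remainders $O(M_m^2)$ and $O(\xi^2+h^2)$. Also $w(\xi)-w(0)=O(h|\xi|)$. In both cases \eqref{typ} yields
\begin{equation}\label{Mxi}
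p_0M_m=p(\bar h)\,\xi+w(0)\zeta+\Op(n^{-1/2}\varepsilon_n).
\end{equation}

Put $g_t(s)=\int\mathbf 1\{|p(\bar h)x+s|\le t\}\varphi_v(x)\,dx$. This function is $Cn^{1/2}$-Lipschitz in $t$. It is even in $s$ with $|g_t''|\le Cn$, so that
\begin{equation}\label{g}
|g_t(s)-g_t(s')|\le Cn\,|s^2-s'^2| .
\end{equation}
Because $\zeta$ is symmetric, the odd term in \eqref{L1} contributes nothing to the probability that $|p(\bar h)\xi+w(0)\zeta|\le t$. So \eqref{Mxi} gives, uniformly in $t\ge0$,
$$\PP(p_0|M_m|\le t\mid\GG_m)=\EE\big(g_t(w(0)\zeta)\mid\GG_m\big)+\Op(\varepsilon_n).$$
By \eqref{g}, replacing $w(0)$ by $\bar w=F(\bar h)-F(-\bar h)$ causes an error $\Op\big(n\cdot k^{3/2}n^{-2}\cdot k^{-1}\big)=\Op(\varepsilon_n)$. Thus the conditional probability is within $\Op(\varepsilon_n)$ of the non-random number $\EE g_t(\bar w\zeta)$. Taking expectations, it is also within $\Op(\varepsilon_n)$ of the unconditional probability.

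Under (C1), the expansion of \citet[Theorem 1]{Bu97}, see also \citet[Proposition 2.1]{CUB}, has no term of order $m^{-1/2}$ because $p_1=0$. It gives $\sup_x|\PP(2p_0\sqrt mM_m\le x)-\Phi(x)|\le C/m$, and \eqref{cond} follows. Under (C2), relations \eqref{g} and \eqref{l2} give $\EE g_t(\bar w\zeta)=\Psi(t\sqrt m/\sigma)+O(k/n)$, and \eqref{cond} follows again.

Finally, under (C2) the midpoint is $\xi+y^*$, where $y^*=(y_{a_m}+y_{b_m})/2\prec n^{-3/4}$ by \eqref{yi}. Shifting $[-t,t]$ by $y^*$ changes the integral of $\varphi_v$ by $O(n|y^*|^2)$ and that of $\omega\varphi_v$ by $\Op(|y^*|(n\varepsilon_n)^{1/2})$. Both are $\Op(n^{-1/2})$. The last assertion now follows from \eqref{L1} and \eqref{l2}. \hfill$\Box$

\section{Transfer Proposition from Non-Random to Data Dependent Sample Sizes}
Independence of the sample size can now be replaced by a measurability condition.

\begin{proposition}\label{pt}
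Let Assumptions A, B and C hold. Let $N^*\ge m_0$ be any integer-valued random variable, let $A_m\in\GG_m$, and put
$$\pi_n=\PP\big(N^*\notin[n/2,2n]\big)+\sum\nolimits_{n/2\le m\le2n}\PP\big(A_m\,\triangle\,\{N^*=m\}\big).$$
If $x_m\ge0$ are random variables, $\GG_m$-measurable for $n/2\le m\le2n$, then
$$\big|\PP(Z_{N^*}\le x_{N^*})-\EE\Psi(x_{N^*})\big|\le C\varepsilon_n\ln^Cn+2\pi_n ,$$
where $C$ does not depend on $N^*$, $A_m$ or $x_m$. Under {\rm(C2)} the same holds for the midpoint in place of $M_m$.
\end{proposition}

\noindent{\bf Remark:} The main term is what one would obtain for an independent sample size with the same law, as in \citet[Theorem 3.1]{CUB}. Here the decision to stop may depend arbitrarily on the order of arrival and on the differences that generate $\GG_m$.\\[0.5ex]

\noindent{\it Proof of Proposition \ref{pt}:}
Put $P_m=\PP(Z_m\le x_m\mid\GG_m)$. Then $\PP(Z_m\le x_m,A_m)=\EE(P_m;A_m)$, and so
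$$\big|\PP(Z_m\le x_m,N^*=m)-\EE(P_m;N^*=m)\big|\le2\,\PP\big(A_m\,\triangle\,\{N^*=m\}\big).$$
Since \eqref{cond} is uniform in $x$, we have $\max_m|P_m-\Psi(x_m)|\prec\varepsilon_n$. It remains to sum over $m$. \hfill$\Box$

\section{Supremum of Iterated Brownian Motion with Drift}
Let $W(x)$, $x\in\mathbb R$, be a two-sided standard Brownian motion, and let $B_t$, $t\ge0$, be an independent standard Brownian motion. The process $W(B_t)$ is the iterated Brownian motion of \citet{Bur93}. Its connection with the Bahadur--Kiefer remainder of sample quantiles appears in \citet{DM92}. For probabilities of staying below a constant level see \citet{Ba11}. We need the law of
$$\Xi=\sup\nolimits_{t\ge0}\big(W(B_t)-t\big).$$

\begin{theorem}\label{ti}
With $\lambda_j$ from \eqref{lam}, for all $u>0$,
\begin{equation}\label{law}
\PP(\Xi>u)=2\sum\nolimits_{j=0}^\infty(-1)^je^{-(\lambda_j+\lambda_{j+1})u}.
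\end{equation}
In particular $\PP(\Xi>u)\le2e^{-2u}$ and $\EE\,\Xi=\HH$.
\end{theorem}

\noindent{\bf Remarks: 1.} Brownian scaling gives, for $A,b>0$,
\begin{equation}\label{sc}
\sup\nolimits_{t\ge0}\big(A\,W(B_t)-bt\big)\ \stackrel{d}{=}\ A^{4/3}b^{-1/3}\,\Xi .
\end{equation}

{\bf 2.} Each term in \eqref{law} cancels a boundary error of the preceding one. This is the idea of the compensation method of \citet{AWZ93} for random walks in a quadrant.\\[0.5ex]

\noindent{\it Proof of Theorem \ref{ti}:}
Let $B^+_t=\max_{s\le t}B_s$ and $B^-_t=\min_{s\le t}B_s$. Let $\mathcal F_t$ be generated by $(B_s,W(B_s))$, $s\le t$. For $\lambda\ge0$ define
$$P^\pm_t(\lambda)=\exp\Big\{-\lambda\big(u+t-W(B_t^\pm)\big)-\frac{\lambda^2}2\,|B^\pm_t-B_t|\Big\}.$$
Let $\lambda,\lambda'$ be the numbers $\lambda_j,\lambda_{j+1}$ in either order, and put $\eta=(\lambda^2-\lambda'^2)/2\ne0$. Relation \eqref{lam} says that $\eta^2/2=\lambda+\lambda'$. Therefore
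\begin{multline}\label{mart}
P_t^+(\lambda)P_t^-(\lambda')=e^{-(\lambda+\lambda')u}\;e^{\lambda W(B_t^+)-\lambda^2B_t^+/2}\\
\times e^{\lambda'W(B_t^-)-\lambda'^2|B_t^-|/2}\;e^{\eta B_t-\eta^2t/2}.
\end{multline}
Given $\mathcal F_s$ and the whole path of $B$, the two increments $W(B_t^\pm)-W(B_s^\pm)$ are independent, centred and normal with variances $|B_t^\pm-B_s^\pm|$. Conditioning first in this way and then on $\mathcal F_s$ shows that \eqref{mart} is a martingale. It tends to zero almost surely, because the last factor does and the two middle factors have bounded paths.

Let $\rho=\inf\{t:W(B_t)-t=u\}$. For $t\le\rho$ we have $W(B_t^\pm)\le u+t$, since the points $B_t^\pm$ have been visited by time $t$. Hence $P_t^\pm\le1$ for $t\le\rho$, and optional stopping gives
\begin{equation}\label{os}
\EE\big(P^+_\rho(\lambda)P^-_\rho(\lambda');\rho<\infty\big)=e^{-(\lambda+\lambda')u}.
\end{equation}

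If $\rho<\infty$, the point $B_\rho$ was not visited at any time $s<\rho$, for otherwise $W(B_s)-s>u$. So $B_\rho$ equals $B_\rho^+$ or $B_\rho^-$, and the corresponding function $P^\pm_\rho(\cdot)$ is identically one. Call the other function $\Pi(\cdot)$. Then $\Pi(0)=1$, and $\Pi(\lambda)\to0$ as $\lambda\to\infty$ because $B^+_\rho>B^-_\rho$. Adding \eqref{os} for the two orders, we find
$$\EE\big(\Pi(\lambda_j)+\Pi(\lambda_{j+1});\rho<\infty\big)=2e^{-(\lambda_j+\lambda_{j+1})u}.$$
The alternating sum telescopes:
$$2\sum\nolimits_{j=0}^{i}(-1)^je^{-(\lambda_j+\lambda_{j+1})u}=\PP(\rho<\infty)+(-1)^i\,\EE\big(\Pi(\lambda_{i+1});\rho<\infty\big).$$
The last term tends to zero as $i\to\infty$. The series is continuous in $u>0$, and $\{\Xi>u\}\subset\{\rho<\infty\}\subset\{\Xi\ge u\}$. This proves \eqref{law}. The partial sums lie in $[0,2e^{-2u}]$, so termwise integration gives $\EE\,\Xi=\HH$. \hfill$\Box$

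\section{Second Order Expansion for the Random Sample Size $N$}
With the notation \eqref{par}, define
\begin{equation}\label{del}
\kappa=4\sigma^{2/3}\HH,\qquad\mu=\frac{3p_1^2-p_0p_2}{12p_0^4},\qquad
\delta_n=(\gamma-\kappa)\,\frac{n^{1/3}}{k^{4/3}}+\mu\,\frac{k^2}{n^2}.
\end{equation}

\begin{theorem}\label{tN}
Let Assumptions A and B hold. Then
\begin{equation}\label{EN}
\EE N=n+(\gamma-\kappa)\Big(\frac nk\Big)^{4/3}+\mu\,\frac{k^2}n+O(r_n\ln^Cn).
\end{equation}
\end{theorem}

\noindent{\bf Remarks: 1.} For every admissible $\beta$, the remainder is smaller than $\Delta+k^2/n$ by a power of $n$. The term with $\mu$ comes from the bias of $S_m$. The term with $\kappa$ is caused by stopping and does not depend on $F$. For the median $\kappa\approx1.937$.

{\bf 2.} The fluctuations of $\tau$ are of order $nk^{-1/2}$. The condition $\beta>2/5$ says that $\Delta$ is of smaller order.\\[0.5ex]

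We prepare the proof by three lemmas. Put $Y_m=n(p_0S_m)^2$, so that the stopping condition is $Y_m\le m$. Let
$$\tau'=\min\{m\ge n/2:\ Y_m\le m\},\qquad N'=\tau'+e_{\tau'} .$$
For large $n$ we have $\tau\le\tau'$. Since $\mu=p_0Q'''(q)/12$, Taylor's formula gives, for $u$ near $q$ and small $w>0$,
\begin{equation}\label{tay}
p_0\,\frac{Q(u+\frac w2)-Q(u-\frac w2)}w=1+p_0Q''(q)(u-q)+\frac{\mu w^2}2+O\big((u-q)^2+w^3\big).
\end{equation}

\begin{lemma}\label{loc}
We have $\PP(\tau\ne\tau')=O(1/n)$ and $\EE(\tau';\tau'>2n)=O(1)$. If $C_1$ is large and $R=nk^{-1/2}\ln^{C_1}n$, then $\{|\tau'-n|>R\}$ is negligible.
\end{lemma}

\noindent{\it Proof of Lemma \ref{loc}:}
Use \eqref{tay} and \eqref{sp} with $m$ in the role of $n$. As $\beta\le4/5$, we obtain $|p_0S_m-1|\le m^{-\beta/2}\ln^Cm$ outside an event of probability $O(m^{-K})$, for every $K$. Fix $s\in(0,1/2)$. Outside this event, $Y_m>m$ if $sn\le m\le n-R$, and $Y_m\le m$ if $m\ge n+R-1$. This proves the assertions about $\tau'$, and shows that $\{sn\le\tau<n/2\}$ is negligible.

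Now let $m<sn$ and $j=b_m-a_m\ge2$. Since $p$ is bounded, $Y_m\le m$ implies $U_{m:b_m}-U_{m:a_m}\le x:=Cj(mn)^{-1/2}$. This difference has the law of $U_{m:j}$. If $s$ is small enough, we get
$$\PP(Y_m\le m)\le\binom mjx^j\le\big(Ce\sqrt{m/n}\big)^j\le C'\,\frac mn\,2^{-j}.$$
As $j\sim cm^\beta$, the sum of these bounds is $O(1/n)$. \hfill$\Box$\\[0.5ex]

Now fix $m$ with $|m-n|\le2R$ and look backwards in time. For an integer $0\le t\le4R$, let $a(t)$ and $b(t)$ be the ranks of $X_{m-t:a_{m-t}}$ and $X_{m-t:b_{m-t}}$ among $X_1,\dots,X_m$. They are functions of the ranks of these $m$ observations, and
\begin{equation}\label{Dt}
D_{m-t}=X_{m:b(t)}-X_{m:a(t)} .
\end{equation}
We use the variables $G_i$ that belong to this $m$. Put $G^-=G_{a_m-\lfloor k\rfloor}$ and $G^+=G_{m+1}-G_{b_m+\lfloor k\rfloor}$.

\begin{lemma}\label{back}
There are constants $c_-,c_+$ such that, uniformly in these $m$ and $t$,
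\begin{equation}\label{ab}
|a(t)-a_m|+|b(t)-b_m|\prec1+t^{1/2}+tk/n
\end{equation}
and
\begin{multline}\label{Y}
Y_{m-t}=n+\mu\frac{k^2}n+\frac{2n}k\big(G_{b(t)}-G_{a(t)}\big)+c_-G^-+c_+G^+\\
+\Op\big(n/k+k^{1/2}+(nt/k)^{1/2}\big).
\end{multline}
\end{lemma}

\noindent{\it Proof of Lemma \ref{back}:}
Let $K_t(i)$ count those among the last $t$ observations whose rank is at most $i$. Then
\begin{equation}\label{rk}
a(t)=a_{m-t}+K_t(a(t)),\qquad b(t)=b_{m-t}+K_t(b(t)).
\end{equation}
The increments of $K_t$ are hypergeometric. Bernstein's inequality applies to them by \citet[Theorem 4]{Ho63} and gives
\begin{equation}\label{hyp}
K_t(j)-K_t(i)-t(j-i)/m\prec1+(t|j-i|/n)^{1/2}.
\end{equation}
Hence $a(t)(1-t/m)=a_{m-t}+\Op(1+t^{1/2})$. By Assumption B we have $a_{m-t}=a_m(1-t/m)+O(1+tk/n)$. The same holds for $b$, and \eqref{ab} follows.

Note that $Rk/n\prec k^{1/2}$, and that $R^{1/2}$ is smaller than $k$ by a power of $n$ because $\beta>2/5$. So the left side of \eqref{ab} is at most $k/10$ outside a negligible event. For $J=b(t)-a(t)$, relations \eqref{rk} and \eqref{hyp} now give
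\begin{equation}\label{J}
J(1-t/m)=k_{m-t}+\Op\big(1+(tk/n)^{1/2}\big),\qquad J=k+\Op(k^{1/2}).
\end{equation}

Let $u$ be the midpoint and $w$ the length of $[U_{m:a(t)},U_{m:b(t)}]$. Then
\begin{equation}\label{four}
p_0S_{m-t}=\frac{J(1-t/m)}{k_{m-t}}\cdot\Big(1+\frac{G_{b(t)}-G_{a(t)}}J\Big)\cdot\frac m{\Gamma_{m+1}}\cdot\frac{p_0D_{m-t}}w .
\end{equation}
By \eqref{sp}, each of $G_{a(t)}-G^-$, $G_{b(t)}-G^-$ and $G_{m+1}-G^--G^+$ is $\Op(k^{1/2})$. Together with \eqref{ab} this shows that
$$\Gamma_{m+1}(u-q)=(1-q)G^--qG^++\Op(k^{1/2}+t^{1/2}),\qquad w=\frac kn+\Op\Big(\frac{k^{1/2}}n\Big).$$
Moreover $m/n=1+\Op(k^{-1/2})$ and $(k/n)^2\le Ck^{-1/2}$. By \eqref{J} and \eqref{tay}, up to errors $\Op\big(1/k+k^{1/2}/n+(t/(nk))^{1/2}\big)$, the four factors in \eqref{four} are
\begin{gather*}
1,\qquad1+\frac{G_{b(t)}-G_{a(t)}}k,\qquad1-\frac{G^-+G^+}n,\\
1+p_0Q''(q)\,\frac{(1-q)G^--qG^+}n+\frac{\mu k^2}{2n^2}.
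\end{gather*}
Each factor is $1+\Op(k^{-1/2})$, so products of two deviations are $\Op(1/k)$. Squaring \eqref{four} and multiplying by $n$ gives \eqref{Y}. \hfill$\Box$\\[0.5ex]

The lemma implies that only the recent past matters. Subtract \eqref{Y} at $t=0$ from \eqref{Y}, and use \eqref{sp} and \eqref{ab}. Since $n/k=\Delta^{3/4}\le\Delta$, we get for $1\le t\le4R$
$$Y_{m-t}-Y_m\prec\Delta^{3/4}t^{1/4}+(\Delta t)^{1/2}+k^{1/2}.$$
Put
$$T=\big\lceil(\Delta+k^{1/2})\ln^{C_2}n\big\rceil,\qquad\Theta_m=\min\nolimits_{0\le t\le T}(Y_{m-t}+t).$$
If $C_2\ge3$ is large enough, then $|Y_{m-t}-Y_m|\le t$ for all $T\le t\le4R$ outside a negligible event. In that case, $\tau'=m-t$ with such a $t$ forces $Y_m\le m$. By Lemma \ref{loc} we conclude that
\begin{equation}\label{key}
\{\tau'\le m\}\,\triangle\,\{\Theta_m\le m\}\quad\text{is negligible for }|m-n|\le2R .
\end{equation}

The range of $\beta$ gives the relations
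\begin{equation}\label{rel}
T=o(R),\qquad T^{1/2}\le k,\qquad1\le Tk/n\prec T^{1/2},\qquad(nT/k)^{1/2}\prec r_n .
\end{equation}
From now on let $L=\lceil T^{1/2}\ln^{C_3}n\rceil$ with a large $C_3$. Then $L=o(k)$ and $L\prec r_n$. By \eqref{ab}, outside a negligible event,
\begin{equation}\label{inJ}
|a(t)-a_m|\le L\quad\text{and}\quad|b(t)-b_m|\le L\qquad\text{for all }t\le3T .
\end{equation}

\begin{lemma}\label{coup}
For each $m$ with $|m-n|\le2R$, the variable $\Theta_m$ can be coupled with
$$\Theta=n+\mu k^2/n+V-4\sigma^{2/3}\Delta\,\Xi$$
so that $\Theta_m-\Theta\prec r_n$. Here $\Xi$ has the law \eqref{law}, $V$ is centred normal with variance $O(n^2/k)$, and the joint law of $(V,\Xi)$ does not depend on $m$.
\end{lemma}

\noindent{\it Proof of Lemma \ref{coup}:}
We use the theorem of \citet{KMT76}. For independent identically distributed centred variables with a finite moment generating function near zero, it provides a Brownian motion with the same variance whose maximal distance from the first $j$ partial sums exceeds $C\ln j+x$ with probability at most $Ce^{-x/C}$. The ranks and the exponential variables are independent, and we couple them separately.

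{\it The ranks.} For $t\le T$ put $\Lambda_t=K_t(\lfloor qm\rfloor)-qt$. We have $a(t),b(t)=qm+\Op(k)$. So \eqref{rk}, \eqref{hyp} and Assumption B show that both $a(t)-a_m$ and $b(t)-b_m$ equal $\Lambda_t+\Op(Tk/n)$.

Given its past, $K_t(\lfloor qm\rfloor)$ increases at the next step with probability
$$q_t=\frac{\lfloor qm\rfloor-K_t(\lfloor qm\rfloor)}{m-t}=q+\Op(T^{1/2}/n).$$
Realize this step as $\mathbf 1\{u_t\le q_t\}$ with independent uniform variables $u_t$, and compare it with $\mathbf 1\{u_t\le q\}$. Outside a negligible event, the two differ only if $|u_t-q|\le T^{1/2}n^{-1}\ln^Cn$. The number of such $t\le T$ is $\Op(1+T^{3/2}/n)=\Op(Tk/n)$. Applying the strong approximation to the independent indicators, we obtain a Brownian motion $B$ with
\begin{equation}\label{aB}
a(t)-a_m=\sigma B_t+\Op(Tk/n),\qquad b(t)-b_m=\sigma B_t+\Op(Tk/n).
\end{equation}

{\it The spacings.} Apply the strong approximation to seven disjoint groups of exponential variables. Four of them consist of the $L$ variables on either side of $a_m$ and of $b_m$. The other three are those that form $G^-$, $G^+$ and $G_{b_m-L}-G_{a_m+L}$. We obtain two-sided Brownian motions $W_1,W_2$ and standard normal variables $\chi_-,\chi_0,\chi_+$, independent of each other and of $B$, such that for $|j|\le L$
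\begin{gather*}
G_{a_m+j}-G_{a_m}=W_1(j)+\Op(1),\qquad G_{b_m+j}-G_{b_m}=W_2(j)+\Op(1),\\
G_{b_m-L}-G_{a_m+L}=\sqrt{k-2L}\,\chi_0+\Op(1),\\
G^-=\sqrt{qn}\,\chi_-+\Op(r_n),\qquad G^+=\sqrt{(1-q)n}\,\chi_++\Op(r_n).
\end{gather*}
To remove $m$ from the variances we have used $b_m-a_m-k\prec k^{1/2}$ and $(R+k)n^{-1/2}\prec r_n$. Define
\begin{gather*}
V=\frac{2n}k\big(W_1(L)+\sqrt{k-2L}\,\chi_0-W_2(-L)\big)+c_-\sqrt{qn}\,\chi_-+c_+\sqrt{(1-q)n}\,\chi_+,\\
W(x)=\frac{W_1(\sigma x)-W_2(\sigma x)}{\sqrt{2\sigma}},\qquad A=2\sqrt{2\sigma}\,\frac nk .
\end{gather*}
Then $W$ is a two-sided standard Brownian motion and $A^{4/3}=4\sigma^{2/3}\Delta$.

By the Brownian modulus of continuity, the errors in \eqref{aB} change the values of $W_1$ and $W_2$ by $\Op((Tk/n)^{1/2})$. Multiplied by $2n/k$, this is $\Op(r_n)$. So \eqref{Y}, \eqref{rel} and \eqref{inJ} give
$$\Theta_m=n+\mu k^2/n+V-\max\nolimits_{t=0,\dots,T}\big(AW(B_t)-t\big)+\Op(r_n).$$

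It remains to pass to the supremum over all real $t\ge0$. The oscillation of $W(B_t)$ on the unit intervals in $[0,T]$ is $\Op(1)$, and $A\le Cr_n$. Further,
$$\sup\nolimits_{t\ge T}\big(AW(B_t)-t\big)\le\sup\nolimits_{t\ge0}\big(AW(B_t)-t/2\big)-T/2 .$$
By \eqref{sc} and Theorem \ref{ti}, the right side is negative outside a negligible event. Hence the maximum equals $\sup_{t\ge0}(AW(B_t)-t)+\Op(r_n)$, and \eqref{sc} completes the proof. \hfill$\Box$\\[0.5ex]

\noindent{\it Proof of Theorem \ref{tN}:}
By \eqref{key} and Lemma \ref{coup}, there is $\eta=r_n\ln^Cn=o(R)$ such that
$$\PP(\Theta>m+\eta)-O(n^{-K})\le\PP(\tau'>m)\le\PP(\Theta>m-\eta)+O(n^{-K})$$
for $|m-n|\le2R$ and every $K$. With Lemma \ref{loc} this shows that $\{|\Theta-n|>3R/2\}$ is negligible. The inequalities therefore hold for all $0\le m\le2n$, and we sum them. The tails are controlled by Lemma \ref{loc} and by $\EE\Theta^2=O(n^2)$. Using Theorem \ref{ti}, we find
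$$\EE\tau'=\EE\Theta+O(\eta)=n+\mu k^2/n-\kappa\Delta+O(\eta).$$

Next, $e_{\tau'}-\gamma\Delta\prec1+\Delta k^{-1/2}\le Cr_n$ by Lemma \ref{loc}, and $e_m\le Cm$ for all $m$. Thus $\EE e_{\tau'}=\gamma\Delta+\Op(r_n)$. Finally,
$$\EE|N-N'|\le C\,\EE(\tau';\tau\ne\tau')\le2Cn\,\PP(\tau\ne\tau')+C\,\EE(\tau';\tau'>2n)=O(1).$$
This proves \eqref{EN}. \hfill$\Box$

\section{Second Order Expansions for the Stopped Median and Quantiles $M_N$}
\citet{CUB} point out that non-random, random and mixed scaling factors lead to different limit laws. Below these factors correspond to $\nu=0$, $1/2$ and $1$. In our setting the limit is the same, and they differ in the second term.

\begin{theorem}\label{tM}
Let Assumptions A, B and C hold, let $\delta_n$ be given by \eqref{del}, and fix $\nu\in[0,1]$. Uniformly in $x\ge0$,
\begin{multline}\label{main}
\PP\Big(\frac{p_0}\sigma\,n^{1/2-\nu}N^\nu\,|M_N-\theta|\le x\Big)\\
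=2\Phi(x)-1+(1-2\nu)\,x\varphi(x)\,\delta_n+O\Big(\frac{r_n\ln^Cn}n\Big).
\end{multline}
In particular,
\begin{equation}\label{cov}
\PP(|M_N-\theta|\le d)=1-\alpha+z\varphi(z)\Big((\gamma-\kappa)\frac{n^{1/3}}{k^{4/3}}+\mu\frac{k^2}{n^2}\Big)+O\Big(\frac{r_n\ln^Cn}n\Big).
\end{equation}
\end{theorem}

\noindent{\bf Remark:} Under (C1) the pairs $(N,M_N-\theta)$ and $(N,\theta-M_N)$ have the same law. The distribution function of $2p_0n^{1/2-\nu}N^\nu(M_N-\theta)$ is then $\Phi(x)+(1/2-\nu)x\varphi(x)\delta_n$ on the whole line, with the same remainder. Without symmetry we claim only the two-sided statement.\\[0.5ex]

\noindent{\it Proof of Theorem \ref{tM}:}
By Lemma \ref{loc} we may replace $N$ by $N'$ at the cost $O(1/n)$. We apply Proposition \ref{pt} to $N'$, with $L$ as in \eqref{inJ}. In both cases of Assumption C we have $\varepsilon_n\prec r_n/n$.

For $|m-n|>3R/2$ take $A_m=\emptyset$. For the remaining $m$, the event $\{N'=m\}$ is the union of the events $\{\tau'=j\}$ over those $j\ge n/2$ with $j+e_j=m$. These $j$ lie in $[m-T,m]$. By \eqref{key}, the event $\{\tau'=j\}$ differs from $\{\Theta_j\le j,\ \Theta_{j-1}>j-1\}$ by a negligible event. The union of the latter events is determined by $D_{m-t}$, $t\le3T$. Let $A_m$ be its intersection with the event \eqref{inJ}. By \eqref{Dt} we have $A_m\in\GG_m$, and $\pi_n=O(n^{-K})$ for every $K$.

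Taking $x_m=x(m/n)^{1/2-\nu}$, we see that the left side of \eqref{main} equals
$$\EE\,\Psi\big(x(N'/n)^{1/2-\nu}\big)+\Op(r_n/n).$$
The function $y\mapsto\Psi(xy^{1/2-\nu})$ has derivative $(1-2\nu)x\varphi(x)$ at $y=1$. Its second derivative is bounded on $[1/2,2]$, uniformly in $x$. Moreover $(N'/n-1)^2\prec1/k\le r_n/n$. The proof of Theorem \ref{tN} gives $\EE N'/n-1=\delta_n+\Op(r_n/n)$. By Lemma \ref{loc}, a negligible event contributes only $O(1/n)$ to $\EE N'/n$. Taylor's formula now yields \eqref{main}. The choice $\nu=0$, $x=z$ gives \eqref{cov}. \hfill$\Box$\\[0.5ex]

For $q=1/2$ the next statement reduces to \eqref{i1} and \eqref{i2}.

\begin{corollary}\label{cG}
Let Assumptions A and B hold with any $q\in(0,1)$, $k_m=2z\sigma\sqrt m$ and $e_m=0$, so that $\tau=\min\{m\ge m_0:D_m\le2d\}$. Put $\kappa_0=\HH\,(2/(\sigma z^2))^{2/3}$. Then
\begin{align*}
\EE\tau&=n-\kappa_0\,n^{2/3}+O(n^{7/12}\ln^Cn),\\
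\PP(\theta\in I_\tau)&=1-\alpha-\kappa_0\,z\varphi(z)\,n^{-1/3}+O(n^{-5/12}\ln^Cn),
\end{align*}
both for $I_\tau=[M_\tau-d,M_\tau+d]$ and for $I_\tau=[X_{\tau:a_\tau},X_{\tau:b_\tau}]$.
\end{corollary}

\noindent{\it Proof of Corollary \ref{cG}:}
Condition (C2) holds, $\kappa\Delta=\kappa_0n^{2/3}$, $k^2/n=O(1)$ and $r_n\asymp n^{7/12}$. So only the second interval needs an argument. It covers $\theta$ exactly when its midpoint is within $D_\tau/2$ of $\theta$. Use the last part of Proposition \ref{pt} with the same events $A_m$ and the $\GG_m$-measurable variables $x_m=p_0\sqrt m\,D_m/(2\sigma)$.

Outside a negligible event, $D_{\tau'}\le2d<D_{\tau'-1}$. By \eqref{Dt}, \eqref{ab} with $t=1$, and \eqref{sp}, we have $D_m-D_{m-1}\prec1/n$. Hence $x_{\tau'}=z(\tau'/n)^{1/2}+\Op(n^{-1/2})$, and we finish as in the proof of Theorem \ref{tM}. \hfill$\Box$

\section{Cornish--Fisher Expansion and Choice of the Stopping Rule}
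Since $\delta_n^2\le C/k$, the right side of \eqref{main} can be written as $\Psi\big(x(1+(1/2-\nu)\delta_n)\big)$ with the same remainder. Inverting this gives the quantiles.

\begin{corollary}
Let the conditions of Theorem \ref{tM} hold. Let $x$ be a quantile of the statistic in \eqref{main}, and let $u$ be the quantile of $\Psi$ of the same fixed order in $(0,1)$. Then
$$x=u-(1/2-\nu)\,u\,\delta_n+O(n^{-1}r_n\ln^Cn).$$
\end{corollary}

For $\beta<7/10$, the quantity $n^{1/3}k^{-4/3}$ in \eqref{cov} dominates both $k^2/n^2$ and the remainder. This gives an asymptotic counterpart for quantiles of the theorem of \citet{Si68}.

\begin{corollary}
Let Assumptions A, B and C hold with $\beta<7/10$. For all sufficiently small $d$,
$$\PP(|M_N-\theta|\le d)\ \begin{cases}<1-\alpha&\text{if }\gamma<\kappa,\\ >1-\alpha&\text{if }\gamma>\kappa.\end{cases}$$
\end{corollary}

Thus no bounded number of additional observations is enough. The critical number is $\kappa(\tau/k_\tau)^{4/3}$, and it can be computed without knowing $F$. For Geertsema's rule for the median at the $95\%$ level it is about $0.79\,\tau^{2/3}$.

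We finally choose the bandwidth for the uncorrected rule. For a fixed sample size, \citet{HS88} found that $k\asymp n^{2/3}$ is best, with two-sided coverage error of order $n^{-2/3}$. Comparing the two terms in \eqref{cov} gives a different answer under sequential sampling.

\begin{corollary}
Let Assumptions A, B and {\rm(C1)} hold with $\gamma=0$ and $p_2\ne0$. The coverage error of $[M_N-d,M_N+d]$ has exact order $n^{(1-4\beta)/3}$ if $\beta<7/10$, and exact order $n^{2\beta-2}$ if $\beta>7/10$. The best exponent is $\beta=7/10$, for which
$$\PP(|M_N-\theta|\le d)=1-\alpha+z\varphi(z)\big(\mu c^2-\kappa c^{-4/3}\big)n^{-3/5}+O(n^{-13/20}\ln^Cn).$$
If $p_2<0$, the term of order $n^{-3/5}$ vanishes for $c=(\kappa/\mu)^{3/10}$, at every confidence level.
\end{corollary}

With the Hall--Sheather exponent, the sequential interval undercovers by a multiple of $n^{-5/9}$, whatever the constant $c$. For normal observations $\mu=\pi/6$, and the rule which replaces theirs is $k_m\approx1.48\,m^{7/10}$.

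\begin{thebibliography}{99}
\bibitem[Adan et al.(1993)]{AWZ93} I.~J.~B.~F. Adan, J. Wessels and W.~H.~M. Zijm. A compensation approach for two-dimensional Markov processes. {\it Adv. Appl. Probab.} {\bf 25}, 783--817 (1993).

\bibitem[Baumgarten(2011)]{Ba11} C. Baumgarten. Survival probabilities of some iterated processes. arXiv:1106.2999 (2011).

\bibitem[Bening et al.(2013)]{BGK13} V.~E. Bening, N.~K. Galieva and V.~Yu. Korolev. Asymptotic expansions for the distribution functions of statistics constructed from samples with random sizes (in Russian). {\it Informatics and its Applications} {\bf 7}, no.~2 (2013).

\bibitem[Bloch and Gastwirth(1968)]{BG68} D.~A. Bloch and J.~L. Gastwirth. On a simple estimate of the reciprocal of the density function. {\it Ann. Math. Statist.} {\bf 39}, 1083--1085 (1968).

\bibitem[Bofinger(1975)]{Bo75} E. Bofinger. Estimation of a density function using order statistics. {\it Austral. J. Statist.} {\bf 17}, 1--7 (1975).

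\bibitem[Burdzy(1993)]{Bur93} K. Burdzy. Some path properties of iterated Brownian motion. In {\it Seminar on Stochastic Processes 1992}, 67--87. Birkh\"auser (1993).

\bibitem[Burnashev(1997)]{Bu97} M.~V. Burnashev. Asymptotic expansions for median estimate of a parameter. {\it Theory Probab. Appl.} {\bf 41}, 632--645 (1997).

\bibitem[Chang and Steland(2019)]{CS19} Y.-T. Chang and A. Steland. High-confident nonparametric fixed-width uncertainty intervals and applications to projected high-dimensional data and common mean estimation. arXiv:1910.02829 (2019).

\bibitem[Chow and Robbins(1965)]{CR65} Y.~S. Chow and H. Robbins. On the asymptotic theory of fixed-width sequential confidence intervals for the mean. {\it Ann. Math. Statist.} {\bf 36}, 457--462 (1965).

\bibitem[Christoph et al.(2019)]{CUB} G. Christoph, V.~V. Ulyanov and V.~E. Bening. Second order expansions for sample median with random sample size. arXiv:1905.07765 (2019).

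\bibitem[Deheuvels and Mason(1992)]{DM92} P. Deheuvels and D.~M. Mason. A functional LIL approach to pointwise Bahadur--Kiefer theorems. In {\it Probability in Banach Spaces 8}, 255--266. Birkh\"auser (1992).

\bibitem[Fisher(1934)]{Fi34} R.~A. Fisher. Two new properties of mathematical likelihood. {\it Proc. Roy. Soc. London A} {\bf 144}, 285--307 (1934).

\bibitem[Geertsema(1970)]{Ge70} J.~C. Geertsema. Sequential confidence intervals based on rank tests. {\it Ann. Math. Statist.} {\bf 41}, 1016--1026 (1970).

\bibitem[Ghosh et al.(1997)]{GMS97} M. Ghosh, N. Mukhopadhyay and P.~K. Sen. {\it Sequential Estimation}. Wiley (1997).

\bibitem[Hall and Sheather(1988)]{HS88} P. Hall and S.~J. Sheather. On the distribution of a Studentized quantile. {\it J. Roy. Statist. Soc. B} {\bf 50}, 381--391 (1988).

\bibitem[Hoeffding(1963)]{Ho63} W. Hoeffding. Probability inequalities for sums of bounded random variables. {\it J. Amer. Statist. Assoc.} {\bf 58}, 13--30 (1963).

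\bibitem[Koml\'os et al.(1976)]{KMT76} J. Koml\'os, P. Major and G. Tusn\'ady. An approximation of partial sums of independent RV's, and the sample DF. II. {\it Z. Wahrsch. Verw. Gebiete} {\bf 34}, 33--58 (1976).

\bibitem[Lai and Siegmund(1977)]{LS77} T.~L. Lai and D. Siegmund. A nonlinear renewal theory with applications to sequential analysis I. {\it Ann. Statist.} {\bf 5}, 946--954 (1977).

\bibitem[Sen and Ghosh(1971)]{SG71} P.~K. Sen and M. Ghosh. On bounded length sequential confidence intervals based on one-sample rank order statistics. {\it Ann. Math. Statist.} {\bf 42}, 189--203 (1971).

\bibitem[Simons(1968)]{Si68} G. Simons. On the cost of not knowing the variance when making a fixed-width confidence interval for the mean. {\it Ann. Math. Statist.} {\bf 39}, 1946--1952 (1968).

\bibitem[Woodroofe(1977)]{Wo77} M. Woodroofe. Second order approximations for sequential point and interval estimation. {\it Ann. Statist.} {\bf 5}, 984--995 (1977).

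\bibitem[Wu and Kawai(2025)]{WK25} J. Wu and R. Kawai. Stopping rules for Monte Carlo methods: a review. arXiv:2510.22688 (2025).
\end{thebibliography}

\end{document}
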